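# Inverse Bin-Packing Number Problems: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse bin-packing number problem (IBPN) asks for a cheapest change of item sizes after which the items fit into a given number of identical bins. Chung (2012) showed that IBPN is NP-hard and, for the $L_1$-norm, sketched an approximation algorithm with input-dependent error. We give a short, complete proof of this theorem. For fixed $\varepsilon\in(0,1)$ and any feasible instance, a deterministic polynomial-time algorithm finds a solution of $L_1$-cost at most $(1-\varepsilon)\beta+\varepsilon W$, where $\beta$ is the optimum and $W$ is the total item size. The number of bins is part of the input. The proof rests on one recurrence and one elementary inequality. It needs no division into large and small items, no item grouping and no linear or integer programming.

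Keywords: Inverse Optimization, Bin Packing, Early Work, Approximation Scheme, Dynamic Programming

## 1. INTRODUCTION

When a list of items does not fit into the available bins, one remedy is to shrink the items, and one would like to shrink them as little as possible. An instance of the *inverse bin-packing number problem* (IBPN) consists of positive integer sizes $w_1,\dots,w_n$, with sum $W$, and $K$ bins of positive integer capacity $B$. A solution is a vector $w'$ of positive integer sizes that can be packed into these bins. Its cost is $\|w-w'\|_p$. Solutions exist exactly when $n\le KB$. We may assume $K\le n$, since no packing uses more than $n$ bins.

Chung (2012) proved that IBPN is NP-hard and stated that, under the $L_1$-norm, it has an "input-dependent, asymptotic approximation algorithm" (Proposition 2 there). The substance of this theorem is a polynomial-time approximation scheme (PTAS) for the complementary *maximum bin load problem* (MBLP). Chung's sketch follows Caprara *et al.* (2000): it groups the large items and solves a mixed integer program. The extension to instances with small items is not proved there.

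In scheduling, MBLP is called early work maximization with a common due date, and complete proofs are known; Palma Foster *et al.* (2026) review them. The PTAS follows from a general scheme of Alon *et al.* (1998). The closest earlier works are two direct proofs. Györgyi and Kis (2020) enumerate layouts of rounded large items and then insert the small items, with a second algorithm for instances of small optimum. Li (2020) rounds the large items, replaces the small ones by equal blocks, solves a configuration integer program and converts the solution back. These papers also obtain results beyond Chung's theorem, such as cardinality constraints or linear running time, which we do not pursue. They all follow the plan of Fernandez de la Vega and Lueker (1981). Rounding in a fixed direction can badly distort a bin that holds many small items, so small items need their own placement rule and their own analysis.

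In this note, all items are rounded by the same *unbiased* rule. It is then the variances of the errors that add up, and their sum is controlled by $W$ however many items there are. A single dynamic program on rounded bin contents therefore handles every item. Size classes, bin configurations and the insertion of small items all disappear. Probability serves only to write down weighted averages, and the algorithm is deterministic.

The ingredients are known from other settings. Mean-preserving rounding of small sizes is used in stochastic packing (Bhalgat *et al.*, 2011; Li and Yuan, 2013), as is dynamic programming over discretized bin contents (Perez-Salazar *et al.*, 2020). Our recurrence is a Markov chain approximation in the sense of Kushner and Dupuis (2001). Steering a true state alongside a model state is the "control with a guide" of Krasovskii and Subbotin (1988); see Averboukh (2016) for stochastic guides. Randomness is removed by the method of conditional expectations (Raghavan, 1988). Our contribution is the short proof obtained by combining these ideas.

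Section 2 records the hardness results for completeness. Section 3 proves the approximation theorem, without relying on any cited result. Section 4 contains closing remarks. Chung's variant against Next Fit is a different problem and is not treated here.

## 2. HARDNESS OF IBPN

We write $\beta$ for an optimal value and $\lambda$ for the value returned by an algorithm, with the problem as a subscript. Chung's idea of scaling a Partition instance gives both negative results of that paper at once.

**Proposition 1:** *Fix $p\in\{1,2,\dots,\infty\}$ and an integer $c\ge0$. Under the $L_p$-norm, it is NP-hard to find a solution with $\lambda_{IBPN}\le\beta_{IBPN}+c$. In particular, IBPN is NP-hard.*

**Proof:** It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ with sum $2A$ can be split into two parts of sum $A$ (Garey and Johnson, 1979). Put $M=n(c+1)$, $w_i=Ma_i$, $K=2$ and $B=MA$. If a split exists, then $\beta_{IBPN}=0$. Otherwise, every assignment overfills a bin by at least $M$. Every solution then changes some size by at least $M/n=c+1$. Hence a split exists if and only if $\lambda_{IBPN}\le c$. ∎

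## 3. APPROXIMATION OF IBPN

From now on, the cost in IBPN is measured in the $L_1$-norm. An *assignment* sends each item to a bin, regardless of capacity. Its *content vector* $x=(x_1,\dots,x_K)$ lists the total size in each bin.

**Definition 1:** The *excess* of a nonnegative vector $x$ is
$$h(x)=\sum_{j=1}^K\max\{x_j-B,\,0\}.$$
The *load* of an assignment with content vector $x$ is $\sum_j\min\{x_j,B\}=W-h(x)$. MBLP asks for an assignment of maximum load.

We first verify the relation between the two problems that Chung observed, taking care that the new sizes stay positive.

**Proposition 2:** *Let $n\le KB$. An assignment of load $\ell$ yields, in polynomial time, a solution of IBPN of cost at most $W-\ell$. Moreover, $\beta_{IBPN}=W-\beta_{MBLP}$.*

**Proof:** While some bin holds more than $B$ items, move one of them to a bin with fewer than $B$ items. The first bin stays full, so the load does not decrease. After at most $n$ moves, each overfull bin can be cut down to content $B$ with all sizes remaining positive integers. This costs at most $W-\ell$. Conversely, take a packing of a solution $w'$, and let $x$ be its content vector under the original sizes. Then $\|w-w'\|_1\ge h(x)\ge W-\beta_{MBLP}$. ∎

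We now describe the algorithm. Fix an integer $t\ge1$ and change the unit of size so that
$$B=t^2.$$
The sizes $w_i$ are now rational. Let $p_i$ be the fractional part of $w_i$. Let $R_1,\dots,R_n$ be independent, where $R_i=\lfloor w_i\rfloor+1$ with probability $p_i$ and $R_i=\lfloor w_i\rfloor$ otherwise. Then
$$\mathbb E R_i=w_i,\qquad \operatorname{Var}R_i=p_i(1-p_i)\le w_i.\tag{1}$$

Let $e_j$ be the $j$-th unit vector. For $y\in\mathbb Z_{\ge0}^K$, define
$$G_n(y)=h(y),\qquad G_{i-1}(y)=\min_{1\le j\le K}\mathbb E\,G_i(y+R_ie_j)\quad(i=n,\dots,1).\tag{2}$$
Informally, $G_i(y)$ is the least expected final excess from contents $y$ when each of the items $i+1,\dots,n$ must be given a bin *before* its rounded size is revealed.

The algorithm maintains the true contents $x$ and the rounded contents $y$. It keeps them close by means of the potential
$$\Phi_i(x,y)=G_i(y)+\frac{\|x-y\|_2^2}{2t}.$$

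1. Tabulate $G_n,\dots,G_0$ by (2), and set $x=y=0$.
2. For $i=1,\dots,n$, choose a bin $j$ and a number $r\in\{\lfloor w_i\rfloor,\lfloor w_i\rfloor+1\}$ that minimize $\Phi_i(x+w_ie_j,\;y+re_j)$. Put item $i$ into bin $j$, add $w_i$ to $x_j$ and add $r$ to $y_j$.

**Proposition 3:** *The algorithm returns an assignment of load at least $\beta_{MBLP}-2W/t$. For fixed $t$, it runs in polynomial time.*

**Proof:** The claimed bound does not depend on the unit of size. For all nonnegative vectors $u$ and $v$,
$$h(u)\le h(v)+\frac{\|u-v\|_2^2+\sum_ju_j}{2t}.\tag{3}$$
Indeed, a coordinate with $u_j\le t^2$ contributes at most $0$ to $h(u)-h(v)$. A coordinate with $u_j>t^2$ contributes at most
$$u_j-v_j\le\frac{(u_j-v_j)^2+t^2}{2t}\le\frac{(u_j-v_j)^2+u_j}{2t}.$$
We use (3) twice, to compare both the optimum and the output with $G_0(0)$.

*The optimum.* Let an optimal assignment send item $i$ to bin $\sigma(i)$, and let $x^*$ be its content vector. Put $Y_i=\sum_{k\le i}R_ke_{\sigma(k)}$. By (2) and independence, $\mathbb E\,G_{i-1}(Y_{i-1})\le\mathbb E\,G_i(Y_i)$ for each $i$. Also, $\mathbb E\|Y_n-x^*\|_2^2=\sum_i\operatorname{Var}R_i\le W$, and the coordinates of $Y_n$ have expected sum $W$. So (3) gives
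$$G_0(0)\le\mathbb E\,h(Y_n)\le h(x^*)+W/t.\tag{4}$$

*The output.* Consider $x$ and $y$ just before item $i$ is placed, and let $j$ attain the minimum in (2). Since $R_i-w_i$ has mean zero, expanding the square gives
$$\mathbb E\,\Phi_i(x+w_ie_j,\;y+R_ie_j)=\Phi_{i-1}(x,y)+\frac{\operatorname{Var}R_i}{2t}.$$
The pair chosen in Step 2 does at least as well as this average. By (1), the potential therefore grows by at most $w_i/(2t)$. It starts at $G_0(0)$, so the final vectors satisfy $\Phi_n(x,y)\le G_0(0)+W/(2t)$. Now (3) gives
$$h(x)\le\Phi_n(x,y)+W/(2t)\le G_0(0)+W/t.\tag{5}$$
Together, (4) and (5) give $h(x)\le h(x^*)+2W/t$, which is the claimed bound.

*Running time.* Let $\bar y_j=\min\{y_j,B\}$. For all $y,z\in\mathbb Z_{\ge0}^K$, we have $G_i(y+z)=h(y)+G_i(\bar y+z)$, and $G_i$ is symmetric in its coordinates. Both facts are clear for $i=n$ and are preserved by (2). Taking $z=0$, we see that it suffices to store $G_i$ on the sorted vectors in $\{0,\dots,t^2\}^K$. Such a vector is determined by how often each of $1,\dots,t^2$ occurs, so there are at most $(K+1)^{t^2}$ of them. Each table entry, and each round of Step 2, needs at most $2K$ look-ups. The entries lie in $[0,W]$ and have the common denominator $B_0^{\,n}$, where $B_0$ is the capacity before rescaling. Their bit length is therefore polynomial. ∎

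The main theorem follows by a standard normalization, versions of which appear in Li (2020) and Palma Foster *et al.* (2026). Chung does not write the guarantee for IBPN as a formula. Part (b) is exactly what a PTAS for MBLP yields through the relation $\beta_{IBPN}=W-\beta_{MBLP}$.

**Proposition 4 (main theorem):** *For every fixed $\varepsilon\in(0,1)$, with $K$ part of the input, there are deterministic polynomial-time algorithms that achieve:*

*(a) $\lambda_{MBLP}\ge(1-\varepsilon)\beta_{MBLP}$ on every instance of MBLP;*

*(b) $\lambda_{IBPN}\le(1-\varepsilon)\beta_{IBPN}+\varepsilon W$ on every feasible instance of IBPN under the $L_1$-norm.*

**Proof:** (a) Replacing each $w_i$ by $\min\{w_i,B\}$ changes the load of no assignment, so assume $w_i\le B$. Fill the bins one after another, moving on as soon as the content reaches $B$. If all $K$ bins reach $B$, place the remaining items anywhere; this is optimal. Otherwise, all items have been placed and every content is below $2B$, which shows that $\beta_{MBLP}\ge W/2$. Proposition 3 with $t=\lceil4/\varepsilon\rceil$ then loses at most $2W/t\le\varepsilon\beta_{MBLP}$.

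(b) Apply Proposition 2, with the original sizes, to the assignment from (a). The cost is at most
$$W-(1-\varepsilon)(W-\beta_{IBPN})=(1-\varepsilon)\beta_{IBPN}+\varepsilon W.\qquad∎$$

## 4. CONCLUSIONS

The approximation theorem for IBPN under the $L_1$-norm comes down to the variance bound (1), the recurrence (2) and two uses of inequality (3). The dynamic program takes the items in any order and treats them all alike.

Each table also has at most $(t^2+1)^K$ entries. For fixed $K$, the same algorithm is therefore a fully polynomial scheme for MBLP, a result due to Chen *et al.* (2020). When $K$ is part of the input, our running time contains the factor $(K+1)^{O(1/\varepsilon^2)}$. The schemes of Alon *et al.* (1998) and Li (2020) are asymptotically faster, as their exponents do not depend on $\varepsilon$. We leave open whether an argument as short as the present one can match them.
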